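# Confidence Intervals after Blockwise Record Linkage: A Central Limit Theorem for Arbitrary Algorithms and the Sharp Variance Inflation

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimate from linked files varies with the sample, the linkage and the models fitted afterwards. Individuals cannot be resampled to measure this variation, because it is unknown which records belong together. This paper studies analyses carried out within blocks of records, where errors in the blocking key can make every pair of blocks dependent. We prove a central limit theorem for sums of arbitrary functions of independent variables, each variable entering at most $k$ of the functions. It requires only Lindeberg's condition. Consequently, if individuals are sampled independently and no block dominates, cluster-robust confidence regions with the variance multiplied by $k$ are asymptotically valid for every linkage algorithm, at any false discovery proportion. They cover the parameter targeted by the linked analysis, linkage bias included. For two files $k=2$, and under Poisson sampling the factor improves to $1+\rho$, where $\rho\le1$ measures key errors. No smaller factor works for all analyses. Moreover, no variance estimator, bootstrap or otherwise, is consistent throughout the model, even for exact matching. For analyses without blocks we give a sharp second-order jackknife bound on the variance.

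## 1 Introduction

It is unsettled how to attach a valid standard error to an estimate from linked data. The estimate depends on who was sampled, which records were linked, which cutoff was chosen and which models were fitted. The usual remedy is to resample the independent units. Here these are the individuals, and without identifiers nobody knows which records make up an individual. Robach et al. (2026) argue that the bootstrap therefore fails in causal record linkage, as it does for matching estimators (Abadie and Imbens, 2008). They report point estimates only, and pose uncertainty quantification for the whole process as an open problem.

In this paper we solve that problem for analyses organised in many blocks. Records are grouped by a key such as postal code or birth date, and links are sought within groups. We treat everything done inside a block as a black box. It may include Markov chain Monte Carlo, a data-driven cutoff, or a joint model that uses outcomes to choose links. The difficulty is that keys contain errors. The two records of an individual may land in different blocks, so any two blocks may be dependent in a way that the analyst cannot see.

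Existing intervals follow two main routes. The first models the linkage errors (Chipperfield and Chambers, 2015; Guha et al., 2022; Slawski, 2025), and its validity rests on that model. The second assumes an error-free key. Blocks are then independent and the theory of clustered samples applies (Hansen and Lee, 2019). In that setting Ferman and Finamor (2026) obtain unbiased estimation and valid inference for randomised experiments by summing over candidate records. We need neither a linkage model nor an error-free key. Unlike several of these works, we quantify variability and do not remove bias.

The mathematical core is a central limit theorem for *read-$k$ sums*: sums of arbitrary functions of independent variables, in which each variable is used by at most $k$ terms. For such sums a variance bound (Madiman and Barron, 2007) and Chernoff bounds (Gavinsky et al., 2015) are known. The available normal approximations require a sparse dependency graph (Chen and Shao, 2004), small influences of single variables (Chatterjee, 2008), or a Hoeffding decomposition of fixed order (de Jong, 1990). None of these is guaranteed for a black box. We show that none is needed, and we know of no earlier statement of this fact. The idea of inflating a variance to allow for unknown dependence appears in Sävje et al. (2021).

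Section 2 sets up the problem and Section 3 states the central limit theorem. Section 4 determines the variance inflation. Section 5 gives the confidence regions, applies them to causal effects and shows that their inflation factor cannot be reduced. Section 6 gives practical guidance. Proofs are in the Appendix.

## 2 Causal Record Linkage and Hidden Dependence

A baseline file $\mathcal A$ contains linking variables $\boldsymbol Z$, covariates $\boldsymbol C$ and a binary treatment $T$. We write $\boldsymbol X=(\boldsymbol Z,\boldsymbol C)$. A follow-up file $\mathcal B$ contains linking variables and an outcome $Y$. An *individual* is the collection of its records. We place no restriction on the overlap of the files or on registration errors, which may depend on treatment and outcome.

### 2.1 Sampling and blocking

A fixed rule assigns each record, from its own content, to one or more of the blocks $1,\dots,G$.

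**Assumption 1.** The records of each individual lie in at most $k$ blocks in total. In addition, one of the following holds.

- (P) The individuals form a Poisson process with an arbitrary finite intensity.
- (F) The individuals are independent given the blocks to which their records are assigned. All probabilities are then conditional on this assignment.

Case (F) covers independent samples of fixed size. Two files without duplicates and one key give $k=2$, however unreliable the key. Further files, duplicates or blocking passes increase $k$.

### 2.2 Dependence model

For a set $e$ of blocks, let $W_e$ collect the individuals whose records lie in exactly those blocks. Under Assumption 1 the $W_e$ are independent. Block $g$ depends only on the $W_e$ with $g\in e$, so each $W_e$ is read by at most $k$ blocks. The analyst observes the blocks but not the $W_e$.

### 2.3 Estimand

We consider analyses that solve $\Psi(\beta)=\sum_g\Psi_g(\beta)=0$ for $\beta\in\mathbb R^d$.

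**Assumption 2.** For each $\beta$, the vector $\Psi_g(\beta)\in\mathbb R^d$ is a measurable function of the records in block $g$ and of an independent random seed used by that block alone.

Two designs fit this form. In the first, the entire analysis is run separately in each block, giving $\widehat\theta_g$, and $\Psi_g(\beta)=\widehat\theta_g-\beta$. In the second, $\beta$ collects the linkage parameters, the coefficients of the propensity, sampling and outcome models, and the effect. Then $\Psi_g$ stacks the contributions of block $g$ to their estimating equations. The parameters are fitted globally and only the links are confined to blocks.

The estimand is a solution $\beta_0$ of $\mathbb E\,\Psi(\beta_0)=0$. Section 5.2 relates it to the causal effect. When the argument is omitted, $\Psi_g$ is evaluated at $\beta_0$ and is taken to be square integrable. In limits, $k$ and $d$ are fixed, while the population, the blocks and the algorithm may all change with $G$.

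## 3 Implications for normal approximation

Key errors destroy the independence of the blocks. The next result shows that they do not destroy normality.

**Theorem 1.** Let $W_1,\dots,W_m$ be independent. Let $N_1,\dots,N_G$ be subsets of $\{1,\dots,m\}$ such that each index belongs to at most $k$ of them. Let $\psi_g$ be any square-integrable real function of $(W_e)_{e\in N_g}$, and put
$$M=\sum_g(\psi_g-\mathbb E\psi_g),\qquad \sigma^2=\operatorname{Var}M,\qquad v=\sum_g\operatorname{Var}\psi_g .$$

(i) If $\sigma>0$ then, with an absolute constant $K$,
$$\sup_x\big|\mathbb P(M\le\sigma x)-\Phi(x)\big|\le K\left(\frac{k^4\sum_g\mathbb E(\psi_g-\mathbb E\psi_g)^4+k^3\,v\max_g\operatorname{Var}\psi_g}{\sigma^4}\right)^{1/5}.$$

(ii) Consider a sequence of such systems with $k$ fixed, $\sum_g\mathbb E\psi_g^2$ bounded and $\sigma^2\to\sigma_\infty^2$. If $\sum_g\mathbb E[\psi_g^2\mathbf 1\{|\psi_g|>\epsilon\}]\to0$ for every $\epsilon>0$, then $M$ converges in law to $\mathcal N(0,\sigma_\infty^2)$.

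For $k=1$, part (ii) is Lindeberg's theorem. To see what $k=2$ allows, attach an independent random sign to every pair of blocks. If each block reports the majority of its signs, all blocks are correlated. If it reports their product, each of about $G^2/2$ signs changes two terms by a constant amount. Theorem 1 covers these functions and all others with one bound.

**Remark 1.** Some restriction on $k$ is necessary. Take $G=p^2$ terms $R_sR'_t$, $1\le s,t\le p$, formed from independent signs. Then $k=\sqrt G$, and $M/\sigma$ converges to a product of two independent normal variables.

## 4 Variance decomposition

The variance of $\Psi$ consists of the variances of the blocks and the covariances between them. The latter come from individuals who are split across blocks. Call a record *stranded* if its individual has no other record in the same block. A stranded record either has no partner, or has one in another block.

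**Assumption 3.** Sampling is Poisson. There are two files, each individual has at most one record in each, and each record lies in one block. Given its full content, a stranded record of $\mathcal A$ has a partner in another block with probability at most $\varepsilon_{\mathcal A}$. The corresponding bound for $\mathcal B$ is $\varepsilon_{\mathcal B}$. Put $\rho=\sqrt{\varepsilon_{\mathcal A}\varepsilon_{\mathcal B}}$.

The choice $\varepsilon_{\mathcal A}=\varepsilon_{\mathcal B}=1$ is always allowed.

**Theorem 2.** Under Assumptions 1 and 2, $\operatorname{Cov}\Psi\preceq k\sum_g\operatorname{Cov}\Psi_g$. If Assumption 3 also holds, then
$$(1-\rho)\sum_g\operatorname{Cov}\Psi_g\ \preceq\ \operatorname{Cov}\Psi\ \preceq\ (1+\rho)\sum_g\operatorname{Cov}\Psi_g .$$

The first bound is the inequality of Madiman and Barron (2007). The second shows that, whatever the algorithm, the error from ignoring the dependence is controlled by a property of the key alone.

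For instance, suppose a record of $\mathcal A$ has a partner with probability $o$, and the two keys disagree with probability $\eta$, both regardless of the record's content. Then $\varepsilon_{\mathcal A}=o\eta/(1-o+o\eta)$. The application of Robach et al. (2026) has files of 1,393 and 1,836 records with 1,194 individuals in common. A hypothetical $\eta=0.05$ gives $\rho\approx0.14$, which lengthens an interval by about 7%.

## 5 Estimation

### 5.1 Confidence regions

Put $\widehat V(\beta)=\sum_g\Psi_g(\beta)\Psi_g(\beta)^\top$ and $V=\mathbb E\widehat V(\beta_0)$. Take $\kappa=k$ in general, or $\kappa=1+\rho$ under Assumption 3. For $\alpha\in(0,1)$, define
$$\mathcal R=\big\{\beta:\ \Psi(\beta)^\top\widehat V(\beta)^{-1}\Psi(\beta)\le\kappa\,\chi^2_{d,1-\alpha}\big\},$$
where points with singular $\widehat V(\beta)$ are included. This is the usual cluster-robust score region with its variance multiplied by $\kappa$. Equivalently, it is calibrated by a wild bootstrap over blocks with Gaussian multipliers of variance $\kappa$.

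The one further requirement is that no block dominates.

**Assumption 4.** $V$ is nonsingular and, for every $\epsilon>0$,
$$\sum_g\mathbb E\big[\|V^{-1/2}\Psi_g\|^2\,\mathbf 1\{\|V^{-1/2}\Psi_g\|>\epsilon\}\big]\to0 .$$

**Theorem 3.** Suppose that Assumptions 1 and 2 hold, and that $\kappa$ is chosen as above.

(i) Under Assumption 4, $\liminf\mathbb P(\beta_0\in\mathcal R)\ge1-\alpha$.

(ii) If $d=1$, $V>0$ and $\mathbb E\Psi_g^4\le b\,(V/G)^2$ for all $g$, then
$$\mathbb P(\beta_0\in\mathcal R)\ge1-\alpha-K_{k,\alpha}\,(b/G)^{1/5},$$
where the constant depends only on $k$ and $\alpha$.

(iii) Under Assumptions 3 and 4 with $\kappa=1+\rho$, if $\rho\to0$ and $\sum_g\|V^{-1/2}\mathbb E\Psi_g\|^2\to0$, then the coverage tends to exactly $1-\alpha$.

No smoothness in $\beta$ or in the data is required. Let $z=\Phi^{-1}(1-\alpha/2)$. For the average $\widehat\theta$ of scalar block estimates, and $G>\kappa z^2$, the region is the interval
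$$\widehat\theta\ \pm\ z\sqrt{\frac{\kappa\sum_g(\widehat\theta_g-\widehat\theta)^2}{G\,(G-\kappa z^2)}} .$$

### 5.2 Weighting estimators

We now identify $\beta_0$ for a causal estimator.

**Assumption 5.** Condition on the pre-treatment variables, file memberships and potential outcomes of all individuals. Then treatments are independent, baseline record $i$ is treated with known probability $\pi(\boldsymbol X_i)\in(0,1)$, and $Y=Y(T)$. Blocks and links are formed from pre-treatment variables only.

Let $\mathcal S_g$ be the pairs linked in block $g$, by any algorithm. For a fixed weight function $\omega\ge0$, take
$$\Psi_g(\beta)=\sum_{(i,j)\in\mathcal S_g}\omega(\boldsymbol X_i)(H_iY_j-\beta),\qquad H_i=\frac{T_i}{\pi(\boldsymbol X_i)}-\frac{1-T_i}{1-\pi(\boldsymbol X_i)} .$$
Write TP and FP for the correctly and falsely linked pairs. Assuming that the expectations are finite and the denominators positive, put
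$$\tau_\omega=\frac{\mathbb E\sum_{\rm TP}\omega(\boldsymbol X_i)\{Y_i(1)-Y_i(0)\}}{\mathbb E\sum_{\rm TP}\omega(\boldsymbol X_i)},\qquad {\rm FDR}_\omega=\frac{\mathbb E\sum_{\rm FP}\omega(\boldsymbol X_i)}{\mathbb E\sum_{\rm TP\cup FP}\omega(\boldsymbol X_i)} .$$

**Corollary 1.** Under Assumptions 1, 2, 4 and 5, the region $\mathcal R$ covers $(1-{\rm FDR}_\omega)\tau_\omega$ with asymptotic probability at least $1-\alpha$. If ${\rm FDR}_\omega\le q<1$, the same holds for $\{\beta/(1-u):\beta\in\mathcal R,\ 0\le u\le q\}$ as a region for $\tau_\omega$.

The attenuation factor is familiar (Slawski, 2025; Robach et al., 2026). What is new is the coverage. In particular, conclusions about the sign of $\tau_\omega$ need no knowledge of the false discovery rate.

The effect $\tau_\omega$ equals the baseline average treatment effect under the usual transport conditions. These are that $1/\omega(\boldsymbol x)$ is proportional to the probability of a correct link at $\boldsymbol x$, and that the effect is mean independent of correct linkage given $\boldsymbol X$.

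### 5.3 Limits of resampling

One might hope that a better bootstrap could estimate the hidden covariances and dispense with $\kappa$. It cannot.

Fix $a>0$, $c\ge0$ and $r\in[0,1)$. Under $\mathbb P_r$, the files arise from three independent Poisson populations.

- In each block and each file, individuals present in that file alone occur at rate $(1-r)a$.
- In each block, individuals with both records in that block occur at rate $c$.
- Further individuals present in both files occur at total rate $raG$. Their two records fall in independent uniformly chosen blocks.

Each individual has a fair binary value, shown on all its records. It is the treatment in $\mathcal A$ and the outcome in $\mathcal B$.

**Theorem 4.** Let $0<r<1$. Assumption 3 holds with $\rho=0$ under $\mathbb P_0$ and with $\rho=r$ under $\mathbb P_r$. Every event $E$ of the observed files satisfies
$$\mathbb P_r(E)\le(1-r^2)^{-1}\,\mathbb P_0(E)^{1/2}.$$
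As $G\to\infty$, this has two consequences.

(i) Let $c=0$, and let $\Psi_g$ be the sum of $2\cdot{\rm value}-1$ over the records of block $g$. Let $L$ be any statistic with $\mathbb P_0\{L\le tz\sqrt{\operatorname{Var}_0\Psi}\}\to1$ for some $t<\sqrt{1+r}$. Then
$$\limsup\mathbb P_r(|\Psi-\mathbb E\Psi|\le L)<1-\alpha .$$

(ii) Let $\Psi_g$ indicate that block $g$ contains exactly one record from each file, both with value 1. No statistic $\widetilde V$ satisfies $\widetilde V/\operatorname{Var}\Psi\to1$ in probability under both $\mathbb P_0$ and $\mathbb P_r$.

By (i), the factor $1+\rho$ is the smallest that works for all analyses, however the standard error is computed. Letting $r\to1$ shows the same for the factor 2.

Part (ii) concerns the simplest linked analysis, which counts treated units with the outcome among unique exact matches. Its false discovery rate under $\mathbb P_0$ is $a^2/(a^2+c)$, which may be arbitrarily small. The obstacle noted by Robach et al. (2026) thus affects every variance estimator, and some conservatism is unavoidable.

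### 5.4 Analyses without blocks

Let $F$ be any deterministic statistic of the complete files, free to link across blocks. The blocks now serve only as groups for deletion. Let $F^{-g}$ and $F^{-gh}$ be the statistic recomputed without the records of block $g$, or of blocks $g$ and $h$. Put
$$D_g=F-F^{-g},\qquad D_{gh}=F-F^{-g}-F^{-h}+F^{-gh}.$$

**Theorem 5.** Suppose Assumption 1 holds with $k=2$, each record lies in one block, and these statistics are square integrable. Then
$$\sqrt{\operatorname{Var}F}\le\Big(2\sum_g\operatorname{Var}D_g\Big)^{1/2}+\Big(\sum_{g<h}\operatorname{Var}D_{gh}\Big)^{1/2}.$$
In particular, $3\big(\sum_gD_g^2+\sum_{g<h}D_{gh}^2\big)$ has expectation at least $\operatorname{Var}F$. Equality can hold in the display, for every ratio between its two terms.

The second term cannot be dropped. Deleting one record may change nothing while its partner remains, so the ordinary jackknife can vanish when the variance does not. Theorem 5 is only a variance bound, since an unrestricted $F$ need not be asymptotically normal.

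## 6 Guiding inference decisions

**Step 1—Fix the blocks.** Choose a reliable key in advance. If each block is to support a full analysis, hash the key values into a moderate number of larger blocks.

**Step 2—Account for every data-driven choice.** Make each choice inside the blocks, or include it in $\beta$ with its own estimating equation. A cutoff selected globally from a finite grid can be handled by a Bonferroni correction.

**Step 3—Choose the inflation.** Use $\kappa=2$ for two files and one key. Use $1+\rho$ when Assumption 3 is credible and key errors can be bounded.

**Step 4—Check the blocks.** A block that supplies a large share of $\widehat V$ casts doubt on Assumption 4.

**Step 5—Report bias separately.** Under Assumption 5, combine $\mathcal R$ with a bound on the false discovery rate, as in Corollary 1.

## 7 Conclusion and Discussion

For blockwise analyses of independently sampled individuals in which no block dominates, valid inference requires no understanding of the linkage algorithm. Unknown links preserve normality and multiply the variance by at most $k$. For two Poisson-sampled files the worst-case factor is exactly $1+\rho$.

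The argument uses only that each independent unit reaches few blocks. It therefore also applies when users appear under several devices, or when each treatment in an experiment spills over into a bounded number of clusters.

Several limits remain. The regions cover the target of the linked analysis, which equals a causal effect only under further conditions. Blocking forgoes links whose keys disagree, unless further passes are added. The factor $1+\rho$ is a worst case, and a particular analysis may need less. We do not claim that the exponent $1/5$ is optimal, and we have not studied coverage numerically for small $G$.

## Appendix

### A.1 Standard results

Throughout, $K$ denotes a constant that may change between lines.

**Hoeffding decomposition** (Efron and Stein, 1981). For independent $W_1,\dots,W_m$, the space of square-integrable functions is an orthogonal sum $\bigoplus_{J\subset\{1,\dots,m\}}\mathcal H_J$, where $\mathcal H_\emptyset$ consists of the constants. Conditional expectation given $(W_e)_{e\in N}$ is the projection onto $\bigoplus_{J\subset N}\mathcal H_J$. In particular, these conditional expectations commute.

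**Lemma 1** (Madiman and Barron, 2007). Let $X_1,X_2,\dots$ be finitely many square-integrable variables. If for each $J\ne\emptyset$ at most $\ell$ of them have a nonzero component in $\mathcal H_J$, then $\operatorname{Var}\sum_iX_i\le\ell\sum_i\operatorname{Var}X_i$. In the setting of Theorem 1, this applies with $\ell=k$ whenever each $X_g$ is a function of $(W_e)_{e\in N_g}$.

*Proof.* Apply the Cauchy–Schwarz inequality in each $\mathcal H_J$ and sum over $J$. A nonempty $J$ lies in at most $k$ of the sets $N_g$. ∎

**Martingale inequalities.** Let $d_e$ be martingale differences for a filtration $(\mathcal F_e)$, with sum $X$ of variance $\sigma^2$. Put $Q=\sum_e\mathbb E[d_e^2\mid\mathcal F_{e-1}]$. By Burkholder (1973),
$$\mathbb E\Big(\sum_ed_e^2\Big)^2+\mathbb EQ^2\le K\,\mathbb EX^4. \tag{1}$$
By Heyde and Brown (1970) and Haeusler (1988), if $\sigma>0$,
$$\sup_x|\mathbb P(X\le\sigma x)-\Phi(x)|\le K\Big(\frac{\sum_e\mathbb Ed_e^4+\operatorname{Var}Q}{\sigma^4}\Big)^{1/5}. \tag{2}$$

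**Poisson covariance identity** (Last and Penrose, 2011). Let $X$ and $X'$ be square-integrable functions of a Poisson process with intensity $\theta$. The *kernel* $T_jX(i_1,\dots,i_j)$ is the expected $j$-fold difference of $X$ under addition of the points $i_1,\dots,i_j$. Then
$$\operatorname{Cov}(X,X')=\sum_{j\ge1}\frac1{j!}\int T_jX\;T_jX'\,d\theta^{\otimes j}. \tag{3}$$

### A.2 Proof of Theorems

**Objectives.** For Theorem 1 we reveal the $W_e$ one at a time and show that the conditional variance of the resulting martingale concentrates. This conditional variance is a sum over pairs of blocks. We split it into a new read-$k$ sum and a remainder whose terms are nearly orthogonal. The other theorems follow in order.

#### A.2.1 A read-$k$ sum is approximately normal (Theorem 1)

For (i), centre the $\psi_g$ and assume that their fourth moments are finite, since otherwise there is nothing to prove. Put $s^2=\max_g\mathbb E\psi_g^2$. Let $P_g$ be conditional expectation given $(W_e)_{e\in N_g}$. Call a variable *$g$-measurable* if it is a function of these $W_e$.

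*The martingale.* Let $\mathcal F_e=\sigma(W_1,\dots,W_e)$, and put
$$d_{e,g}=\mathbb E[\psi_g\mid\mathcal F_e]-\mathbb E[\psi_g\mid\mathcal F_{e-1}],\qquad d_e=\sum_gd_{e,g}.$$
By independence, $d_{e,g}$ is $g$-measurable and vanishes unless $e\in N_g$. Each $d_e$ therefore has at most $k$ nonzero terms, and (1) gives
$$\sum_e\mathbb Ed_e^4\le k^3\sum_g\sum_e\mathbb Ed_{e,g}^4\le Kk^3\sum_g\mathbb E\psi_g^4. \tag{4}$$

For all $g$ and $h$, including $g=h$, define
$$c_{gh}=\sum_{e\in N_g\cap N_h}\mathbb E[d_{e,g}d_{e,h}\mid\mathcal F_{e-1}],\qquad u_{gh}=\sum_{e\in N_g\cap N_h}\mathbb E[d_{e,g}^2\mid\mathcal F_{e-1}].$$
The conditional variance of the martingale is $Q=\sum_{g,h}c_{gh}$. The variable $c_{gh}=c_{hg}$ depends only on the indices in $N_g\cup N_h$. The variable $u_{gh}\ge0$ is $g$-measurable. By Cauchy–Schwarz,
$$c_{gh}^2\le u_{gh}u_{hg}. \tag{5}$$

Put $U_g=\sum_hu_{gh}$. Each index lies in at most $k$ sets, so $U_g\le k\,u_{gg}$. Using $\mathbb Eu_{gg}=\mathbb E\psi_g^2$ and (1), we obtain
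$$\mathbb EU_g\le k\,\mathbb E\psi_g^2,\qquad \sum_{g,h}\mathbb Eu_{gh}^2\le A:=\sum_g\mathbb EU_g^2\le Kk^2\sum_g\mathbb E\psi_g^4. \tag{6}$$

*The decomposition.* The identity $I=P_g+P_h-P_gP_h+(I-P_g)(I-P_h)$ and the symmetry of $c_{gh}$ give
$$Q=\sum_gX_g+\sum_{g\ne h}r_{gh},$$
where
$$X_g=\sum_h(2P_gc_{gh}-P_gP_hc_{gh}),\qquad r_{gh}=(I-P_g)(I-P_h)c_{gh}.$$
The terms $r_{gg}$ vanish because $c_{gg}$ is $g$-measurable.

*The remainder.* Suppose $r_{gh}$ has a nonzero component in $\mathcal H_J$. Then $J\subset N_g\cup N_h$, while $J\not\subset N_g$ and $J\not\subset N_h$.

For a given $J$, at most $2k^2$ ordered pairs $(g,h)$ have this property. Indeed, one of the two sets contains the smallest element of $J$. This leaves at most $k$ choices for that set and two for its position in the pair. The other set must contain the smallest element of $J$ not yet covered, which leaves at most $k$ choices.

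Since $r_{gh}$ is an orthogonal projection of $c_{gh}$, Lemma 1 with (5) and (6) gives
$$\operatorname{Var}\sum_{g\ne h}r_{gh}\le2k^2\sum_{g,h}\mathbb Ec_{gh}^2\le2k^2\sum_{g,h}\mathbb Eu_{gh}^2\le2k^2A. \tag{7}$$

*The read-$k$ part.* Each $X_g$ is $g$-measurable, so Lemma 1 gives $\operatorname{Var}\sum_gX_g\le k\sum_g\mathbb EX_g^2$.

To bound $X_g$, put $w_{gh}=P_hu_{gh}$. This variable depends only on the indices in $N_g\cap N_h$, so it is both $g$-measurable and $h$-measurable. By (5) and conditional Cauchy–Schwarz,
$$|P_gc_{gh}|\le\sqrt{u_{gh}w_{hg}},\qquad |P_gP_hc_{gh}|\le\sqrt{w_{gh}w_{hg}} .$$
Put $U'_g=\sum_hw_{gh}$ and $R_g=\sum_hw_{hg}$. Cauchy–Schwarz over $h$ yields
$$X_g^2\le\Big(2\sqrt{U_g}+\sqrt{U'_g}\Big)^2R_g\le(8U_g+2U'_g)R_g .$$

For fixed $g$, both $U'_g$ and $R_g$ are sums over $h$ of $h$-measurable terms. Lemma 1 therefore applies once more. With Jensen's inequality it gives
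$$\operatorname{Var}U'_g\le k\sum_h\mathbb Eu_{gh}^2\le k\,\mathbb EU_g^2,\qquad \sum_g\operatorname{Var}R_g\le k\sum_{g,h}\mathbb Eu_{hg}^2\le kA .$$
Moreover, $\mathbb EU'_g=\mathbb EU_g\le ks^2$ and $\sum_g\mathbb ER_g=\sum_h\mathbb EU_h\le kv$. In particular,
$$\|8U_g+2U'_g\|_2\le\big(8+2\sqrt{k+1}\big)\|U_g\|_2\le11\sqrt k\,\|U_g\|_2 .$$
Splitting $R_g$ into its mean and its fluctuation, we find
$$\sum_g\mathbb EX_g^2\le10\sum_g\mathbb EU_g\,\mathbb ER_g+11\sqrt k\sum_g\|U_g\|_2\sqrt{\operatorname{Var}R_g}\le10k^2s^2v+11kA .$$

Together with (7), this gives
$$\operatorname{Var}Q\le20k^3s^2v+26k^2A .$$
Inserting this bound, (4) and (6) into (2) proves (i).

*Lindeberg's condition.* If $\sigma_\infty=0$, part (ii) follows from Chebyshev's inequality. Otherwise, let $\epsilon\to0$ so slowly that the Lindeberg sum still tends to zero. Put $\psi'_g=\psi_g\mathbf 1\{|\psi_g|\le\epsilon\}$, and let $M'$ be the centred sum of the $\psi'_g$.

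Truncation preserves the read-$k$ structure. By Lemma 1, $\operatorname{Var}(M-M')\to0$, and hence $\operatorname{Var}M'\to\sigma_\infty^2$. The centred $\psi'_g$ are bounded by $2\epsilon$ and their total variance is bounded. The bound in (i) for $M'$ is therefore $O(\epsilon^{2/5})$, which proves (ii). ∎

#### A.2.2 Split individuals change the variance by a fraction at most $\rho$ (Theorem 2)

By taking linear combinations we may assume $d=1$. The first bound is Lemma 1, applied to the groups of Section 2.2 and to the seeds.

For the second bound, we show that
$$\Big|\sum_{g\ne h}\operatorname{Cov}(\Psi_g,\Psi_h)\Big|\le\rho\sum_g\operatorname{Var}\Psi_g .$$
Averaging each $\Psi_g$ over its seed preserves the left side and does not increase the right side. We may thus ignore the seeds.

An individual who touches block $g$ leaves there a stranded record of $\mathcal A$, a stranded record of $\mathcal B$, or an intact pair. Let $\mathcal E_g$ be the space of these traces, and let $\mathcal E$ be the disjoint union of the $\mathcal E_g$. The traces in block $g$ form a Poisson process. Let $\nu$ be the measure on $\mathcal E$ that restricts to its intensity on each $\mathcal E_g$.

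Define $f_j$ on $\mathcal E_g^j$ as the $j$th kernel of $\Psi_g$, viewed as a function of this trace process. Set $f_j=0$ on tuples that meet different blocks. By (3),
$$\sum_g\operatorname{Var}\Psi_g=\sum_{j\ge1}\frac1{j!}\|f_j\|^2_{L^2(\nu^{\otimes j})}. \tag{8}$$

Let $\gamma$ be the intensity, on $\mathcal E\times\mathcal E$, of the pairs of records of split individuals. Let $\Lambda$ be the sum of $\gamma$ and its transpose. As a function of the process of individuals, $\Psi_g$ has kernels that vanish unless every added individual touches $g$, and that then equal $f_j$ at their traces. Only split individuals touch two blocks, and $\Lambda(\mathcal E_g\times\mathcal E_g)=0$. Hence (3) gives
$$\sum_{g\ne h}\operatorname{Cov}(\Psi_g,\Psi_h)=\sum_{j\ge1}\frac1{j!}\int f_j(\boldsymbol x)f_j(\boldsymbol x')\,\Lambda^{\otimes j}(d\boldsymbol x,d\boldsymbol x'). \tag{9}$$

By Assumption 3, the marginals of $\gamma$ are at most $\varepsilon_{\mathcal A}\nu$ and $\varepsilon_{\mathcal B}\nu$. For $\phi\in L^2(\nu)$, let $\phi_{\mathcal A}$ and $\phi_{\mathcal B}$ be its restrictions to the stranded records of each file. Then
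$$\Big|\int\phi(x)\phi'(x')\,d\Lambda\Big|\le\rho\big(\|\phi_{\mathcal A}\|\|\phi'_{\mathcal B}\|+\|\phi_{\mathcal B}\|\|\phi'_{\mathcal A}\|\big)\le\rho\,\|\phi\|\|\phi'\| .$$
So $\Lambda$ defines an operator of norm at most $\rho$ on $L^2(\nu)$, whose $j$th tensor power has norm at most $\rho^j\le\rho$.

The integral in (9) is the bilinear form of this tensor power. Indeed, the two agree on product functions. Both are continuous on $L^2(\nu^{\otimes j})$, since the marginals of $\Lambda^{\otimes j}$ are at most $\nu^{\otimes j}$. Comparing (9) with (8) completes the proof. ∎

#### A.2.3 The inflated region has the stated coverage (Theorem 3 and Corollary 1)

The test statistic is invariant under invertible linear maps, so we may assume $V=I$. Then $\mathbb E\Psi=0$, and $\operatorname{Cov}\Psi\preceq\kappa I$ by Theorem 2.

(i) Split each term of $\widehat V$ according to whether $\|\Psi_g\|\le\epsilon$. By Lemma 1, each entry of the truncated sum has variance at most $kd\epsilon^2$. The remainder tends to zero in $L^1$ by Assumption 4. Letting $\epsilon\to0$ shows that $\widehat V\to I$ in probability.

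Every subsequence has a further subsequence along which $\kappa\to\kappa_\infty$ and $\operatorname{Cov}\Psi\to\Sigma\preceq\kappa_\infty I$. By Theorem 1(ii) and the Cramér–Wold device, $\Psi$ converges in law to $\mathcal N(0,\Sigma)$. The squared norm of this limit is stochastically at most $\kappa_\infty\chi^2_d$. The probability of rejection thus has limit superior at most $\alpha$.

(ii) Put $\delta=b/G$, and note that $b\ge1$. We may assume $\delta^{1/3}\le1/2$. Lemma 1 gives $\operatorname{Var}\widehat V\le k\delta$, so
$$\mathbb P(\widehat V<1-\delta^{1/3})\le k\delta^{1/3}.$$
It remains to bound
$$p=\mathbb P\Big(|\Psi|>z\sqrt{\kappa(1-\delta^{1/3})}\Big).$$

Let $\sigma^2=\operatorname{Var}\Psi\le\kappa$. If $\sigma^2\le\alpha z^2/2$, Chebyshev's inequality gives $p\le\alpha$. Otherwise apply Theorem 1(i). The centred fourth moments sum to at most $16\delta$, while $v\le1$ and $\max_g\operatorname{Var}\Psi_g\le\sqrt b/G\le\delta$. Hence
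$$p\le2\Big\{1-\Phi\big(z\sqrt{1-\delta^{1/3}}\big)\Big\}+K_{k,\alpha}\delta^{1/5}\le\alpha+K_{k,\alpha}\delta^{1/5}.$$

(iii) The hypotheses give $\sum_g\operatorname{Cov}\Psi_g\to I$ and $\kappa\to1$. By Theorem 2, $\operatorname{Cov}\Psi\to I$. The argument for (i) then shows that the test statistic converges in law to $\chi^2_d$.

For Corollary 1, condition on the seeds and on the variables listed in Assumption 5. This fixes the links. For a true pair, $H_iY_j$ has conditional mean $Y_i(1)-Y_i(0)$. For a false pair, $H_i$ is centred and independent of $Y_j$, so the conditional mean is zero. Solving $\mathbb E\Psi(\beta_0)=0$ gives $\beta_0=(1-{\rm FDR}_\omega)\tau_\omega$, and part (i) applies. ∎

#### A.2.4 The hidden covariances cannot be estimated (Theorem 4)

Under $\mathbb P_r$, each block has stranded records of each file at rate $a-ra/G$, and intact pairs at rate $c+ra/G$. Whatever its value, a stranded record has a partner elsewhere with probability $r(1-1/G)/(1-r/G)\le r$. This verifies Assumption 3.

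*Comparison of the two laws.* We use a second-moment calculation, as Bai and Hsing (2005) and Jiao et al. (2025) do for broken samples. The second population has the same law for every $r$ and is independent of the other two.

Pool the other two populations and count their records by file and value. Given these four counts, the records fall in independent uniform blocks, whatever $r$. The observed files are thus obtained from the counts by a randomisation that does not depend on $r$.

For each value, the two file counts $(n,n')$ are Poisson with mean $\bar n=aG/2$. They share a Poisson component of mean $r\bar n$. The pairs of counts for the two values are independent. A direct calculation gives
$$\mathbb E\big[(1+x)^ne^{-\bar nx}\,(1+y)^{n'}e^{-\bar ny}\big]=e^{r\bar nxy}.$$
The two factors generate the orthonormal Charlier polynomials $p_j$, which form a basis of $L^2$ of the Poisson law. Comparing coefficients gives $\mathbb E[p_i(n)p_j(n')]=r^j\mathbf 1\{i=j\}$.

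The conditional expectation operator between $n$ and $n'$ therefore has squared Hilbert–Schmidt norm $\sum_{j\ge0}r^{2j}=(1-r^2)^{-1}$. This norm is the second moment, under $\mathbb P_0$, of the likelihood ratio of $(n,n')$. For the four counts together, the second moment is $(1-r^2)^{-2}$. Cauchy–Schwarz now gives the stated bound on $\mathbb P_r(E)$. In particular, events whose $\mathbb P_0$-probability tends to one also have $\mathbb P_r$-probability tending to one.

(i) Here $\Psi$ is a centred compound Poisson sum with bounded jumps, so it is asymptotically normal. Its variance is
$$2(1-r)aG+4raG=2aG(1+r).$$
The assumed bound on $L$ transfers from $\mathbb P_0$ to $\mathbb P_r$. The limiting coverage is therefore at most $2\Phi(tz/\sqrt{1+r})-1<1-\alpha$.

(ii) Put $\mu=e^{-2a-c}(c/2+a^2/4)$ and $\mu'=e^{-2a-c}a/2$. Under $\mathbb P_0$ the blocks are independent and $\operatorname{Var}_0\Psi=G\mu(1-\mu)$. Under $\mathbb P_r$ the rates in each block differ from those under $\mathbb P_0$ by $O(1/G)$. Hence $\sum_g\operatorname{Var}_r\Psi_g=G\mu(1-\mu)+O(1)$.

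We compute the covariances from (9). For a stranded record of either file, $f_1=-\mu+O(1/G)$ at value 0, and $f_1=\mu'-\mu+O(1/G)$ at value 1. The measure $\Lambda$ has mass $2ra(G-1)$, carried by pairs with a common fair value. The term $j=1$ is therefore
$$raG\{\mu^2+(\mu'-\mu)^2\}+O(1).$$
For the other terms, $|f_j|\le2^j$ and $\Lambda(\mathcal E_g\times\mathcal E_h)=2ra/G$ when $g\ne h$. Their sum is at most $G^2\sum_{j\ge2}(8ra/G)^j/j!=O(1)$ in absolute value. It follows that
$$\frac{\operatorname{Var}_r\Psi}{\operatorname{Var}_0\Psi}\longrightarrow1+\frac{ra\{\mu^2+(\mu'-\mu)^2\}}{\mu(1-\mu)}>1 .$$
If $\widetilde V/\operatorname{Var}_0\Psi\to1$ in probability under $\mathbb P_0$, the same convergence holds under $\mathbb P_r$. So $\widetilde V$ is inconsistent under $\mathbb P_r$. ∎

#### A.2.5 Pairwise deletions bound the variance of any statistic (Theorem 5)

Order the groups $W_e$, where $e$ is a single block or a pair of blocks. Let $\Pi_e$ be the associated martingale difference projections, as in Efron and Stein (1981). They are mutually orthogonal, their sum maps $X$ to $X-\mathbb EX$, and $\Pi_e$ annihilates every variable that does not depend on $W_e$.

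The statistic $F^{-g}$ does not depend on $W_{\{g\}}$. The statistic $F^{-gh}$ does not depend on $W_{\{g,h\}}$, and $F-F^{-gh}=D_g+D_h-D_{gh}$. Consequently,
$$F-\mathbb EF=\sum_e\Pi_e\sum_{g\in e}D_g\ -\ \sum_{g<h}\Pi_{\{g,h\}}D_{gh}.$$
By orthogonality and Cauchy–Schwarz, the first sum has squared norm at most
$$2\sum_g\sum_{e\ni g}\|\Pi_eD_g\|_2^2\le2\sum_g\operatorname{Var}D_g .$$
The second has squared norm at most $\sum_{g<h}\operatorname{Var}D_{gh}$. The triangle inequality proves the bound. The statement about expectations follows from $(\sqrt{2x}+\sqrt y)^2\le3(x+y)$.

For equality, take two blocks and one individual with a record in each. Both records carry the same random sign $\xi$. Let the statistic equal $\xi$, $t\xi$ or $0$ according to whether two records, one or none remain, where $t\in[1/2,1]$. Then $\operatorname{Var}F=1$, and the two terms of the bound are $2(1-t)$ and $2t-1$. ∎
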